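# The Query Complexity of Dynamic Regret with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Lipschitz losses, one gradient per round is enough for optimal dynamic regret. For convex losses whose subgradients grow as $G+L\|w\|$, Jacobsen and Cutkosky (2023) obtain a square-root dependence on the comparator's path-length on any convex domain, using $O(T\log T)$ gradients per round. We determine how far this number can be reduced. For deterministic algorithms, no constant number of exact, adaptive queries gives any sublinear power of the path-length. Allowing logarithmic factors in the regret, the power $\beta\in(\frac12,1)$ takes $(1+o(1))\log\log T/\log\frac{\beta}{1-\beta}$ queries per round, and the square root takes $\Theta(\log T/\log\log T)$. Both are cases of one characterization. For a dependence $f$ between square-root and linear, the number of queries is the number of iterations of $\lambda\mapsto f^{-1}(\lambda)/\lambda$ needed to get from $\sqrt T$ down to $f(1)$. The lower bound uses piecewise-linear losses on a cone of polynomial dimension built from Reed–Solomon codes. A single randomly placed query per round escapes it.

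## 1 Online Learning with Few Gradients

We study online convex optimization over $T$ rounds on a closed convex subset $W\ni0$ of a Hilbert space. On round $t$ the learner plays $w_t\in W$ and pays a convex loss $\ell_t(w_t)$. Its *dynamic regret* against a sequence $\mathbf u=(u_1,\dots,u_T)$ in $W$ is
$$R_T(\mathbf u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u_t).$$
Guarantees depend on the largest norm $M$ of the comparators and on their path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

For Lipschitz losses on a bounded domain, gradient descent has regret linear in $P_T$ (Zinkevich, 2003). Zhang et al. (2018) obtain the optimal square root by combining many step-sizes. Following van Erven and Koolen (2016), they let all the base learners share one linearization, so the improvement needs no extra gradients. One gradient also suffices for problem-dependent bounds (Zhao et al., 2024) and for unbounded domains (Jacobsen and Cutkosky, 2022).

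Without the Lipschitz assumption, less is known. Building on Telgarsky (2022), Jacobsen and Cutkosky (2023) consider *quadratically bounded* losses, which satisfy
$$\|g\|\le G+L\|w\|\qquad\text{for all }w\in W,\ g\in\partial\ell_t(w).\tag{1}$$
For a fixed comparator they obtain regret $\tilde O((G+LM)M\sqrt T)$ from one gradient per round. For a moving comparator, their Theorem 4.1 gives
$$R_T(\mathbf u)\le\tilde O\Big((G+LM)M\sqrt T\cdot\sqrt{1+P_T/M}\Big),\tag{2}$$
but it evaluates a separate gradient for each of $O(T\log T)$ base learners. They ask whether this cost can be reduced, and whether linearized losses suffice.

More recently, Zhao et al. (2026) gave efficient dynamic regret algorithms for unbounded domains. These assume smoothness on the whole space, and the bounds involve the largest observed gradient. Per-round oracle lower bounds are known for projection-free learning (Sinha, 2026; Aggarwal, 2026), where the oracle describes the domain. We know of no earlier lower bound on the number of gradients needed for (2).

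In this work we find that number, both for (2) and for weaker dependences on $P_T$. In Section 2 we associate an integer, the *depth*, with each such dependence. We give an algorithm whose number of queries is the depth, and a matching lower bound. In Section 3 we compute the depth of the powers of the path-length. For deterministic algorithms that work on every convex domain, with logarithmic factors in the regret ignored, the outcome is as follows.

| Last factor in (2) | Queries per round, necessary and sufficient |
|---|---|
| $1+P_T/M$ | $1$ |
| $(1+P_T/M)^\beta$, $\frac12<\beta<1$ | $(1+o(1))\log\log T\big/\log\frac\beta{1-\beta}$ |
| $\sqrt{1+P_T/M}$ | $\Theta(\log T/\log\log T)$ |

We also find the exact power of $T$ that is lost with any fixed number of queries. In Section 4 we show that a random query removes this loss, provided the environment cannot see it in advance.

**Notations.** We write $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. Unless stated otherwise, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. The learner knows $W$, $G>0$, $L>0$ and $T\ge5$.

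## 2 Dynamic Regret with $k$ Queries per Round

Losses are continuous convex functions on the ambient space that satisfy (1) at the points of $W$. In particular, normal vectors to $W$ do not count as subgradients. After playing $w_t$, a *$k$-query algorithm* may choose $k$ points of $W$, one after another, and receives the value and a subgradient of $\ell_t$ at each. It need not query $w_t$.

Fix $\epsilon\in(0,G/L]$. For a comparator sequence, put
$$M=\epsilon\vee\max_t\|u_t\|,\qquad S=1+P_T/M,\qquad B=(G+LM)M\sqrt T.$$
Then $1\le S\le2T$, and (2) reads $\tilde O(B\sqrt S)$. Replacing $\ell_t(w)$ by $a\ell_t(bw)$, and dividing all points and $\epsilon$ by $b$, turns $(G,L)$ into $(abG,ab^2L)$. It changes neither $R_T/B$ nor $S$, so proofs may use any convenient $G$ and $L$.

We first check that $B\sqrt S$ is the right target at every scale. The static lower bound of Jacobsen and Cutkosky (2023) is for linear feedback, and their square-root dynamic lower bound has $M\asymp G/L$. The following example covers larger norms with convex losses.

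**Proposition 2.1.** *Let $W$ be the nonnegative orthant of $\mathbb R\oplus\ell_2$. Let $1\le n\le T$ be an integer, and let $G/L\le D\le G\sqrt n/L$. Against any algorithm, even one that observes all of $\ell_t$, the environment can force $R_T(\mathbf u)\ge LD^2T/(2\sqrt n)$ for a sequence with $M\le\sqrt5D$ and $S\le3T/n$. In particular, $R_T(\mathbf u)=\Omega(B\sqrt S)$.*

*Proof.* Write $w=(x,y)$. Given $w_t$, choose a coordinate $i_t$ of its $y$-part that is at most $D/(2\sqrt n)$, and set
$$\ell_t(x,y)=\tfrac{LD}{\sqrt n}\max\{-x,\ -D-\sqrt n\,y_{i_t}\}.$$
The first piece has slope at most $G$. The second has slope $LD$, and on $W$ it is active only where $x\ge D$. So (1) holds.

The learner's loss is at least $-\frac32LD^2/\sqrt n$ per round. On each block of $n$ rounds, let the comparator have $x=2D$, have $y_i=D/\sqrt n$ on the coordinates chosen in that block, and be zero elsewhere. Its loss is $-2LD^2/\sqrt n$ per round. ∎

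We now ask which bounds of the form $Bf(S)$ can be attained with $k$ queries.

**Definition 2.2.** A *profile* is a function $f:[1,\infty)\to[2,\infty)$ such that $f(S)/\sqrt S$ is nondecreasing and $f(S)/S$ is nonincreasing. Such an $f$ is continuous, strictly increasing and unbounded. Put $K=f(1)$ and $\lambda_0=\sqrt T$. As long as $\lambda_j\ge K$, define
$$S_j=f^{-1}(\lambda_j),\qquad\lambda_{j+1}=S_j/\lambda_j.$$
The *depth* of $f$ is $k_f(T)=\min\{j:\lambda_j\le K\}$.

Each step satisfies
$$\lambda_j/\lambda_{j+1}=f(S_j)^2/S_j\ge K^2\ge4,\tag{3}$$
so the depth is at most $\log_2T$. At depth zero, always playing the origin gives regret at most $GMT\le Bf(S)$. The next theorem handles every other depth. It is proved in Appendix B.1.

**Theorem 2.3.** *Let $f$ be a profile with depth $k\ge1$. On every domain, Algorithm 1 makes $k$ subgradient queries per round and guarantees, for all $\mathbf u$,*
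$$R_T(\mathbf u)\le O\Big(B\Big[f(S)+\log\frac{GT}{L\epsilon}\Big]\Big).$$

---

**Algorithm 1: Layered linearization** (in units where $G=L=1$)

**Experts.** For $\tau=(i,s)$ with $0\le i\le\lceil\log_2(\sqrt T/\epsilon)\rceil$ and $0\le s\le\lceil\log_2(2T)\rceil$, set
$$D_\tau=2^i\epsilon,\quad H_\tau=1\vee D_\tau,\quad\sigma_\tau=2^s,\quad\eta_\tau=\frac{D_\tau\sigma_\tau}{H_\tau f(\sigma_\tau)\sqrt T},\quad\mu_\tau=\frac1{100D_\tau H_\tau\sqrt T}.$$

**Initialize** $w_1^\tau=0$ and a probability vector $p_{1,\tau}\propto8^{-i}$.

**For** $t=1,\dots,T$:

1. Set $N_t=(\sum_\tau p_{t,\tau}D_\tau^2)^{1/2}$ and $\theta_j=N_t\sqrt{K/\lambda_j}$ for $0\le j\le k$.
2. Let the *layer* $j(\tau)$ be the least $j<k$ with $H_\tau\le\theta_j$, or $k$ if there is none.
3. Let $q_j$ be the $p_t$-weighted average of the points $w_t^\tau$ in layers $0,\dots,j$, where each point in layer $0$ is replaced by the origin. An empty average is $0$.
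4. Play $w_t=q_k$. Query $g_j\in\partial\ell_t(q_j)$ for $1\le j\le k$, and set $g_0=0$.
5. Define $a_0\equiv0$ and $a_j(v)=a_{j-1}(q_{j-1})+\langle g_j,v-q_{j-1}\rangle$. Set $c_{t,\tau}=a_{j(\tau)}(w_t^\tau)$.
6. Let $w^\tau_{t+1}$ be the projection of $w_t^\tau-\eta_\tau g_{j(\tau)}$ onto $\{w\in W:\|w\|\le D_\tau\}$.
7. Update $p_t$ as in Lemma A.1, with losses $z_{t,\tau}=c_{t,\tau}+3KD_\tau^2/\sqrt T$.

---

The grid of radii and step-sizes, combined by a multi-scale experts algorithm, follows Jacobsen and Cutkosky (2023) and Luo et al. (2022). The quadratic penalty in step 7 is adapted from the static algorithm of the former paper.

What changes is how gradients are shared. The gradient at $w_t$ may be too large for an expert of small radius, so each layer is linearized at the average of itself and the layers below it. The penalty adds a negative term of order $KN_t^2/\sqrt T$ to each round's regret. This pays for ignoring layer $0$ altogether, which lets the layers move outward with $N_t$.

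The queries are nonadaptive and no function values are used. A round costs $O(\log T\log(T/\epsilon))$ projections and vector operations, plus the solution of one scalar equation.

Our main result is that the depth cannot be beaten, even with adaptive queries and function values. It is proved in Appendix B.2.

**Theorem 2.4.** *Let $f$ be a profile and let $k\ge1$ satisfy $\lambda_k\ge K$, as holds whenever $k<k_f(T)$. There is a polyhedral cone $W$ in dimension at most $T^4$ with the following property. For every deterministic $k$-query algorithm, there are a fixed sequence of piecewise-linear convex losses satisfying (1), and comparators with $G/L\le M\le2T^{1/4}G/L$, such that*
$$R_T(\mathbf u)\ge\frac{Bf(S)}{1152\,(k+1)^6}.$$
*This holds even if each query reveals the germ of $\ell_t$ at the queried point.*

Since depths are at most $\log_2T$, the two theorems give a characterization. Regret $\tilde O(Bf(S))$ is attainable on all domains with $k$ deterministic queries if and only if some polylogarithmic multiple of $f$ has depth at most $k$.

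To see where the recursion comes from, take $G=L=1$. Consider a comparator of norm $M$ that changes direction every $n$ rounds and gains one unit per round. The slope that rewards it is $1/M$. On our cone, this slope can be concealed behind $n$ unpredictable gradients of norm $\sqrt n/M$, which identify the good direction only after the block has ended. Condition (1) permits such gradients at norm $M'=\sqrt n/M$ and beyond, so queries made there do not find the comparator.

Missing this comparator costs about $T$. That matches the target $M^2\sqrt Tf(T/n)$ when $f(T/n)=\lambda$, where $\lambda=\sqrt T/M^2$. For this $n$,
$$\sqrt T/(M')^2=f^{-1}(\lambda)/\lambda.$$
We can therefore hide a second comparator at norm $M'$, and so on. Once there are $k+1$ scales, $k$ queries miss one of them on every round.

**Remark 2.5.** Theorem 2.4 is a worst case over domains, as is the guarantee (2), and its proof needs the constraint. If (1) holds on the whole space, then $\ell(v)\le\ell(0)+G\|v\|+\frac L2\|v\|^2$ for all $v$. A tangent plane with slope $g$ then passes at least $(\|g\|-G)_+^2/(2L)$ below $\ell(0)$ at the origin; compare Goujaud et al. (2022). Our steep tangent planes pass within a constant of $\ell(0)$.

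## 3 Powers of the Path-length

Take $\epsilon=G/L$ and $\beta\in[\frac12,1)$. Let $\Pi_{k,\beta}(T)$ be the infimum of the numbers $C$ such that, on every domain, some deterministic $k$-query algorithm guarantees $R_T(\mathbf u)\le CBS^\beta$ for all $\mathbf u$.

**Theorem 3.1.** *Let $\rho=\beta/(1-\beta)$ and*
$$\kappa=\frac1{2+4(\rho+\rho^2+\dots+\rho^k)}.$$
*Then, for every $k\ge1$,*
$$\frac{T^\kappa}{1152\,(k+1)^6}\le\Pi_{k,\beta}(T)\le O(T^\kappa+\log T).$$

*Proof.* For $f(S)=KS^\beta$, the recursion reads $\log\frac{\lambda_{j+1}}K=\frac1\rho\log\frac{\lambda_j}K-2\log K$. Hence
$$\rho^j\log\frac{\lambda_j}K=\tfrac12\log T-\big(1+2(\rho+\dots+\rho^j)\big)\log K.$$
With $K=2\vee T^\kappa$ the depth is at most $k$, and Theorem 2.3 gives the upper bound. If $T^\kappa\ge2$, then $\lambda_k=K$, and Theorem 2.4 gives the lower bound. If $T^\kappa<2$, the random-sign argument at the start of Appendix B.2 gives $\Pi_{k,\beta}(T)\ge\sqrt2/4$, which suffices. ∎

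For fixed $k$ and $\beta$, the price is therefore $\Theta(T^\kappa)$, with no logarithmic gap. Each extra query improves it polynomially, and no fixed number removes it. For $\beta=\frac23$, the first three exponents are $\frac1{10},\frac1{26},\frac1{58}$. For $\beta=\frac12$ they are $\frac16,\frac1{10},\frac1{14}$. An algorithm for linearized losses is a one-query algorithm, so it is subject to the same lower bound.

**Corollary 3.2.** *Fix $a>1$ and $\beta$, and let $k^*$ be the least $k$ with $\Pi_{k,\beta}(T)\le(\log T)^a$. As $T\to\infty$,*
$$k^*=\Theta\Big(\frac{\log T}{\log\log T}\Big)\ \text{ if }\beta=\tfrac12,\qquad k^*=\log_\rho\frac{\log T}{\log\log T}+O(1)\ \text{ if }\beta>\tfrac12,$$
*with constants depending on $a$ and $\beta$.*

*Proof.* If $\rho+\dots+\rho^k\ge\log T/\log\log T$, then $T^\kappa\le\log T$ and $\Pi_{k,\beta}(T)=O(\log T)$. This gives the upper bounds, and shows that $k^*=O(\log T)$. At $k=k^*$, the lower bound of Theorem 3.1 then forces $T^\kappa=O((\log T)^{a+6})$. Hence $\rho+\dots+\rho^{k^*}=\Omega(\log T/\log\log T)$. ∎

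## 4 Randomized Queries

The lower bound places its reward at a scale that is not being queried. A learner can defeat this by sampling the scale. Both results of this section are proved in Appendix C.

**Proposition 4.1.** *On every domain there is a randomized one-query algorithm such that, for every fixed $\mathbf u$,*
$$\mathbb E\,R_T(\mathbf u)\le O\Big(B\log T\Big[\sqrt S+\log\frac{GT}{L\epsilon}\Big]\Big),$$
*provided that $\ell_t$ is chosen before the query of round $t$ is drawn.*

The proviso matters. In the usual protocol the only query is at $w_t$, and the environment sees $w_t$ before choosing the loss. In that case the lower bound survives randomization.

**Proposition 4.2.** *In the setting of Theorem 2.4, assume $K\ge32k^{5/2}$. Suppose a randomized algorithm announces $w_t$ and its $k$ query points before $\ell_t$ is chosen. Then the environment can make the conclusion of Theorem 2.4 hold with probability at least $1/(2k+2)$.*

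## 5 Conclusion

We have determined how many gradients per round a deterministic learner needs in order to track a moving comparator under quadratically bounded losses. For the bound (2), the $O(T\log T)$ gradients used by Jacobsen and Cutkosky (2023) can be reduced to $\Theta(\log T/\log\log T)$ and no further. Every sublinear power of the path-length needs $\Omega(\log\log T)$.

Two questions remain. Our cone has exponentially many generators, and we do not know whether the lower bound holds on a domain with an efficient projection. Our algorithm also uses fixed values of $G$ and $L$. We have not shown that the per-round constants and small-loss refinements of Jacobsen and Cutkosky (2023) can be kept with the same number of queries.

## A Multi-scale Experts and Gradient Descent

Both lemmas in this section are known. The first is a fixed-rate form of the algorithm of Chen et al. (2021), and the second is due to Zinkevich (2003).

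**Lemma A.1.** *Suppose $\mu_\tau|z_{t,\tau}|\le\frac12$ for all $t$ and $\tau$. Let*
$$p_{t+1,\tau}=p_{t,\tau}\exp\big(\mu_\tau(\xi_t-z_{t,\tau}-\mu_\tau z_{t,\tau}^2)\big),$$
*where $\xi_t\in\mathbb R$ makes $p_{t+1}$ a probability vector. Then for every $\tau$,*
$$\sum_t\big(\langle p_t,z_t\rangle-z_{t,\tau}\big)\le\sum_{\tau'}\frac{p_{1,\tau'}}{\mu_{\tau'}}+\frac{\log(1/p_{1,\tau})}{\mu_\tau}+\mu_\tau\sum_tz_{t,\tau}^2.$$

*Proof.* Let $\Phi_t=\sum_\tau p_{t,\tau}/\mu_\tau$. The convex function
$$\xi\mapsto\sum_\tau\frac{p_{t,\tau}}{\mu_\tau}\exp\big(\mu_\tau(\xi-z_{t,\tau}-\mu_\tau z_{t,\tau}^2)\big)-\xi$$
has derivative zero at $\xi_t$, where its value is $\Phi_{t+1}-\xi_t$. Its value at $0$ is at most $\Phi_t-\langle p_t,z_t\rangle$, because $e^{-v-v^2}\le1-v$ for $|v|\le\frac12$. Comparing the two values and summing gives $\sum_t\langle p_t,z_t\rangle\le\Phi_1+\sum_t\xi_t$. Finally, $p_{T+1,\tau}\le1$ implies
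$$\sum_t\xi_t\le\frac{\log(1/p_{1,\tau})}{\mu_\tau}+\sum_t(z_{t,\tau}+\mu_\tau z_{t,\tau}^2).\qquad∎$$

**Lemma A.2.** *Let $v_1=0$, and let $v_{t+1}$ be the projection of $v_t-\eta g_t$ onto $\{w\in W:\|w\|\le D\}$. For comparators in this set,*
$$\sum_t\langle g_t,v_t-u_t\rangle\le\frac{D^2+4DP_T}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.$$

*Proof.* Projection is nonexpansive, so
$$2\eta\langle g_t,v_t-u_t\rangle\le\|v_t-u_t\|^2-\|v_{t+1}-u_t\|^2+\eta^2\|g_t\|^2.$$
Sum over $t$ and use $\|v_t-u_t\|^2-\|v_t-u_{t-1}\|^2\le4D\|u_t-u_{t-1}\|$. ∎

## B Proofs for Section 2 (Dynamic Regret with $k$ Queries per Round)

### B.1 Proof of Theorem 2.3

Take $G=L=1$, so that $\epsilon\le1$. Since the depth is positive, $K<\sqrt T$. Write $r_t=KN_t^2/\sqrt T$, which equals $\theta_0^2$ on round $t$. On every round,
$$\theta_j\ge2\theta_{j-1}\quad(1\le j\le k),\qquad\|q_j\|\le\theta_j\wedge N_t\quad(0\le j\le k).\tag{4}$$
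The first claim follows from (3). For $j<k$, the definition of the layers gives $\|q_j\|\le\theta_j$, and $\theta_j\le N_t$ because $\lambda_j>K$. For $j=k$, we have $\|q_k\|\le\sum_\tau p_{t,\tau}D_\tau\le N_t\le\theta_k$ because $\lambda_k\le K$.

**Lemma B.1.** *On every round:*

1. $\langle p_t,c_t\rangle=a_k(q_k)$.
2. $\ell_t(w_t)-\ell_t(u)\le a_k(q_k)-a_j(u)$ *for all $u\in W$ and $1\le j\le k$.*
3. $|c_{t,\tau}|\le5D_\tau(1+N_t)$ *for all $\tau$.*

*Proof.* Let $\pi_j$ be the total weight of layers $0,\dots,j$. The function $a_j$ is affine and agrees with $a_{j-1}$ at $q_{j-1}$. By induction on $j$, it follows that $\sum_{j(\tau)\le j}p_{t,\tau}c_{t,\tau}=\pi_ja_j(q_j)$. Taking $j=k$ gives part 1.

By convexity, $\ell_t(q_j)-\ell_t(u)\le a_j(q_j)-a_j(u)$. Likewise, $\ell_t(q_i)-\ell_t(q_{i-1})\le a_i(q_i)-a_{i-1}(q_{i-1})$ for each $i>j$. Adding these inequalities gives part 2.

Part 3 is trivial in layer $0$. For $j=j(\tau)\ge1$,
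$$c_{t,\tau}=\sum_{i=1}^{j-1}\langle g_i,q_i-q_{i-1}\rangle+\langle g_j,w_t^\tau-q_{j-1}\rangle.$$
By (1) and (4), this gives $|c_{t,\tau}|\le(1+N_t)\big(D_\tau+2\sum_{i<j}\|q_i\|\big)$. If the layers below $j$ are empty, the last sum is zero. Otherwise $1\le\theta_{j-1}<H_\tau$, so $H_\tau=D_\tau$, and (4) bounds the sum by $2\theta_{j-1}\le2D_\tau$. ∎

Suppose first that $M\le\sqrt T$. Fix an expert $\tau$ with $M\le D_\tau<2M$ and $S\le\sigma_\tau<2S$, and drop the index from $D,H,\sigma,\eta,\mu$. Let $g_t^\tau$ be the gradient this expert receives on round $t$, and define
$$\Delta_t=\langle p_t,c_t\rangle-c_{t,\tau}+\langle g_t^\tau,w_t^\tau-u_t\rangle.$$

**Reduction to linear terms.** We claim that
$$\ell_t(w_t)-\ell_t(u_t)\le\Delta_t+r_t.\tag{5}$$
If $\tau$ is in a layer $j\ge1$, then $\Delta_t=a_k(q_k)-a_j(u_t)$, and Lemma B.1 applies. If $\tau$ is in layer $0$, then $\Delta_t=a_k(q_k)$. Since $a_1(0)=0$, Lemma B.1 gives $\ell_t(w_t)-\ell_t(0)\le\Delta_t$. Moreover, (1) at the origin gives
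$$\ell_t(0)-\ell_t(u_t)\le D\le H^2\le\theta_0^2=r_t.$$

**The base learner.** Suppose $\tau$ is in a layer $j\ge1$. Recall that $f(S_{j-1})=\lambda_{j-1}$ and $S_{j-1}=\lambda_{j-1}\lambda_j$. We bound
$$\eta\theta_j^2=\frac D{H\sqrt T}\cdot\frac{KN_t^2}{\lambda_j}\cdot\frac\sigma{f(\sigma)}$$
using the two monotonicity properties of a profile.

- If $\sigma\le S_{j-1}$, then $\sigma/f(\sigma)\le\lambda_j$. Hence $\eta\theta_j^2\le r_t$.
- If $\sigma>S_{j-1}$, then $\sigma/f(\sigma)^2\le\lambda_j/\lambda_{j-1}$. Hence $\eta\theta_j^2\le D\theta_{j-1}^2f(\sigma)/(H\sqrt T)\le DHf(\sigma)/\sqrt T$, since $\theta_{j-1}<H$.

Also $\eta\le DHf(\sigma)/\sqrt T$, because $\sigma\le f(\sigma)^2$. Therefore
$$\frac\eta2\|g_t^\tau\|^2\le\eta(1+\theta_j^2)\le\frac{2DHf(\sigma)}{\sqrt T}+r_t.$$
The resulting bound also holds in layer $0$, where $g_t^\tau=0$. Since $D^2+4DP_T\le4D^2\sigma$, Lemma A.2 gives
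$$\sum_t\langle g_t^\tau,w_t^\tau-u_t\rangle\le4DHf(\sigma)\sqrt T+\sum_tr_t.\tag{6}$$

**The experts algorithm.** All radii are at most $2\sqrt T$, so $N_t\le2\sqrt T$. By Lemma B.1, every expert $\tau'$ has $|z_{t,\tau'}|\le18D_{\tau'}H_{\tau'}\sqrt T$, so Lemma A.1 applies.

The experts of radius $2^i\epsilon$ have total prior weight at most $8^{-i}$, and satisfy $1/\mu_{\tau'}\le100\cdot4^i\epsilon\sqrt T$. Hence $\sum_{\tau'}p_{1,\tau'}/\mu_{\tau'}\le200\epsilon\sqrt T$. We also have $\log(1/p_{1,\tau})=O(\log(T/\epsilon))$ and
$$\mu z_{t,\tau}^2\le2\mu c_{t,\tau}^2+2\mu\Big(\frac{3KD^2}{\sqrt T}\Big)^2\le\frac{D+N_t^2+3KD^2}{\sqrt T}.$$
Now $\langle p_t,z_t\rangle=\langle p_t,c_t\rangle+3r_t$ and $N_t^2/\sqrt T\le r_t$. Lemma A.1 therefore yields
$$\sum_t\big(\langle p_t,c_t\rangle-c_{t,\tau}\big)\le O\big(DH\sqrt T\,[K+\log(T/\epsilon)]\big)-2\sum_tr_t.$$
Add (6), and use $K\le f(\sigma)\le2f(S)$ and $DH\sqrt T\le4B$, to obtain
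$$\sum_t(\Delta_t+r_t)\le O\big(B[f(S)+\log(T/\epsilon)]\big).\tag{7}$$
Together with (5), this proves the theorem for $M\le\sqrt T$.

If $M>\sqrt T$, then $R_T(\mathbf u)\le R_T(\mathbf 0)+MT\le R_T(\mathbf 0)+B$, and the case already proved bounds $R_T(\mathbf 0)$. ∎

### B.2 Proof of Theorem 2.4

Take $G=L=2$.

Suppose first that $K<32k^{5/2}$. Take $W=\mathbb R$ and $\ell_t(w)=\pm2w$ with independent uniform signs. By Khintchine's inequality, the expected regret against the better of $u=1$ and $u=-1$ is at least $\sqrt{2T}$. Here $B=4\sqrt T$ and $f(S)=K$, so some sign sequence gives the claim.

From now on assume $K\ge32k^{5/2}$. We use a resisting oracle with decreasing offsets, as in Nemirovski and Yudin (1983). Indexing nearly orthogonal directions by an entire sample is an idea from Feldman (2016). We take those directions from the polynomial construction of Kautz and Singleton (1964) and DeVore (2007).

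**Parameters.** Put $M_j=(\sqrt T/\lambda_j)^{1/2}$ for $0\le j\le k+1$. By (3), for $0\le j\le k$,
$$M_0=1,\qquad M_{j+1}\ge KM_j,\qquad M_j^2M_{j+1}^2=T/S_j\le T,\qquad M_k\le T^{1/4}.$$
Define
$$\gamma=\frac1{2(k+1)^2},\qquad\delta=\frac\gamma{4(k+1)},\qquad n_j=\Big\lfloor\frac{\gamma^2M_j^2M_{j+1}^2}{2k}\Big\rfloor,\qquad m_j=kn_j.$$
Since $\gamma K\ge4\sqrt k$, the number inside the floor is at least $8$. Thus
$$n_j\ge\frac{\gamma^2T}{4kS_j},\qquad m_j\le T,\qquad\frac2K\le\frac\gamma2.\tag{8}$$
Let $X=M_k+2\le2M_k$. By Bertrand's postulate, there is a prime $Q$ with $4kTX/\delta<Q\le8kTX/\delta$.

**The domain.** The ambient space has an orthonormal basis consisting of $e_0$, the vectors $e_{j,r,\alpha}$, and the vectors $e'_{j,z,\alpha}$. Here $0\le j\le k$, $1\le r\le m_j$ and $z,\alpha\in\mathbb F_Q$.

A *word of level $j$* is an element $\omega\in\mathbb F_Q^{m_j}$. We also read it as the polynomial $\omega(z)=\sum_r\omega_rz^{r-1}$. Define
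$$s_{j,\omega}=\frac1{\sqrt Q}\sum_{z\in\mathbb F_Q}e'_{j,z,\omega(z)},\qquad v_{j,\omega}=e_0+\frac1{\sqrt{m_j}}\sum_{r=1}^{m_j}e_{j,r,\omega_r}+s_{j,\omega}.$$
Let $W$ be the cone generated by all the $v_{j,\omega}$. Each generator has norm $\sqrt3$.

The dimension is at most $5kQ^2$. Since $1/\delta\le64k^3$ and $1024k^5\le K^2\le\sqrt T$, we have $Q\le1024k^4T^{5/4}\le T^{7/4}/k$. So the dimension is at most $T^4$.

We use the linear functionals
$$x(w)=\langle e_0,w\rangle,\qquad y_{j,r,\alpha}(w)=\sqrt{m_j}\,\langle e_{j,r,\alpha},w\rangle,\qquad h_{j,\omega}(w)=\langle s_{j,\omega},w\rangle.$$
All are nonnegative on $W$. When $w$ is written as a nonnegative combination of generators, $x(w)$ is the total weight. Similarly, $y_{j,r,\alpha}(w)$ is the weight of the level-$j$ words whose $r$th letter is $\alpha$.

Call $w\in W$ *near* if $x(w)\le X$. The key property of the cone is that, for every position $r$,
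$$h_{j,\omega}(w)\le y_{j,r,\omega_r}(w)+\delta\qquad\text{for all near }w.\tag{9}$$
To prove it, we check $h_{j,\omega}\le y_{j,r,\omega_r}+(m_j/Q)x$ on the generators. At $v_{j,\omega}$, both $h_{j,\omega}$ and $y_{j,r,\omega_r}$ equal $1$. At any other generator of level $j$ we have $h_{j,\omega}<m_j/Q$, because distinct polynomials of degree less than $m_j$ agree at fewer than $m_j$ points. At other levels $h_{j,\omega}=0$. Now (9) follows from $m_jX/Q\le\delta$.

**The oracle.** For $0\le j\le k$, define the affine functions
$$\phi_j(w)=-j\gamma-\frac{x(w)}{M_{j+1}},\qquad V(w)=x(w)-M_k-1,$$
and let $\phi=\max_j\phi_j$. The *window* of a point is the least $j$ for which $\phi_j=\phi$ there.

We may assume the learner makes exactly $k$ queries per round. Number the $b$th query of round $t$ by $\nu=(t-1)k+b$, and call the queried point $q_\nu$. Let $r_j(\nu)\in\{1,\dots,m_j\}$ be congruent to $\nu$ modulo $m_j$.

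On receiving $q_\nu$, the oracle picks a letter $\alpha_\nu\in\mathbb F_Q$. Writing $Y_{\nu,j}=y_{j,r_j(\nu),\alpha_\nu}$, it requires that
$$\sum_{j=0}^kY_{\nu,j}(w)<\delta\qquad\text{for each near }w\in\{w_t,q_\nu\}.\tag{10}$$
Summing the left side over all $Q$ possible letters gives $x(w)$. So at most $2X/\delta<Q$ letters violate (10), and a valid letter exists.

If $q_\nu$ has window $j$, the oracle forms the *mask*
$$A_\nu=\phi_j+(k+1-b)\delta-\sum_{i<j}\frac{Y_{\nu,i}}{M_i}.$$
It answers with the germ at $q_\nu$ of
$$\max\{V,\ A_{(t-1)k+1},\dots,A_\nu\}.\tag{11}$$
A value and a subgradient can be read off the germ by any fixed rule.

**The losses.** Run the learner against this oracle for all $T$ rounds. There are $kT$ queries and $k+1$ windows. A least-queried window $j^*$ therefore receives no query on at least $T/(k+1)$ rounds. Call these rounds *missed*.

Split the rounds into consecutive blocks of length $n_{j^*}$. The letters chosen during a block, in order, form a word of level $j^*$; we pad the last word with zeros if necessary. Let $\omega^t$ be the word of the block containing round $t$. For every query $\nu$ of round $t$, its letter in position $r_{j^*}(\nu)$ is $\alpha_\nu$.

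Put $h_t=h_{j^*,\omega^t}$, and define the *floors*
$$F_{t,j}=\phi_j-\mathbf 1\{j\ge j^*\}\,\frac{h_t}{M_{j^*}},\qquad0\le j\le k.$$
The losses and comparators are
$$\ell_t=\max\{V,\ A_{(t-1)k+1},\dots,A_{tk},\ F_{t,0},\dots,F_{t,k}\},\qquad u_t=M_{j^*}v_{j^*,\omega^t}.\tag{12}$$
By (9), every query $\nu$ of round $t$ satisfies
$$h_t\le Y_{\nu,j^*}+\delta\ \text{ at near points},\qquad h_t(u_t)=Y_{\nu,j^*}(u_t)=M_{j^*}.\tag{13}$$

**Lemma B.2.** *For every query $\nu$ of round $t$, the loss $\ell_t$ agrees with (11) in a neighbourhood of $q_\nu$.*

*Proof.* It suffices to show that, at $q_\nu$, the pieces omitted from (11) are strictly below one of the pieces included.

If $q_\nu$ is not near, then $V(q_\nu)>1$, whereas all masks and floors are at most $k\delta<1$ on $W$.

If $q_\nu$ is near, then (10) gives $A_\nu(q_\nu)>\phi(q_\nu)+(k-b)\delta$. At $q_\nu$, the later masks of the round are at most $\phi(q_\nu)+(k-b)\delta$, and the floors are at most $\phi(q_\nu)$. ∎

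The learner is deterministic, so running it on the fixed sequence (12) reproduces the same plays and queries.

**Lemma B.3.** *The losses (12) satisfy (1) with $G=L=2$, however the letters and $j^*$ are chosen.*

*Proof.* A subgradient is a convex combination of the gradients of the active pieces, so it suffices to bound those. The gradients of $V$, of the floors, and of masks with window $0$ have norm at most $2$.

Let $A_\nu$ be a mask with window $j\ge1$. The gradients of the $Y_{\nu,i}$ are orthogonal and have norms $\sqrt{m_i}$. Hence
$$\|\nabla A_\nu\|\le1+\Big(\sum_{i<j}\frac{m_i}{M_i^2}\Big)^{1/2}\le1+\Big(\frac{\gamma^2}2\sum_{i<j}M_{i+1}^2\Big)^{1/2}\le1+\gamma M_j.$$
Suppose $w\in W$ has $x(w)<\gamma M_j/2$. Then $w$ is near, and (13) gives
$$F_{t,j-1}(w)-A_\nu(w)\ge\gamma-\frac{x(w)}{M_j}-k\delta+\mathbf 1\{j^*<j\}\frac{Y_{\nu,j^*}(w)-h_t(w)}{M_{j^*}}\ge\frac\gamma2-(k+1)\delta>0.$$
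So on $W$, this mask is active only where $\gamma M_j\le2x(w)\le2\|w\|$. At such points its gradient has norm at most $1+2\|w\|$. ∎

**The learner's loss.** If $w_t$ is not near, then $\ell_t(w_t)>1$. Otherwise, (10) and (13) give $h_t(w_t)\le2\delta$, and $x(w_t)/M_{k+1}\le2/K\le\gamma/2$. Using the floor $F_{t,k}$, we get in both cases
$$\ell_t(w_t)\ge-k\gamma-\gamma/2-2\delta.$$

**The comparator's loss.** We have $x(u_t)=M_{j^*}$. So $V(u_t)\le-1$, every $\phi_j(u_t)$ is at most $0$, and $\phi_j(u_t)\le-1$ for $j<j^*$. Together with (13), this shows that at $u_t$:

- every floor is at most $-1$;
- every mask with window other than $j^*$ is at most $k\delta-1$;
- every mask with window $j^*$ is at most $k\delta$.

A missed round has no mask with window $j^*$. Hence $\ell_t(u_t)\le k\delta-\mathbf 1\{t\text{ is missed}\}$. Since $(k+2)\delta\le\gamma/2$,
$$R_T(\mathbf u)\ge\frac T{k+1}-(k+1)\gamma T=\frac T{2(k+1)}.\tag{14}$$

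**Comparison with the target.** Every comparator has norm $M=\sqrt3M_{j^*}\in[1,2T^{1/4}]$. Therefore
$$B\le4M^2\sqrt T=\frac{12T}{\lambda_{j^*}}.$$
The comparator changes at most $T/n_{j^*}$ times, so (8) gives $S\le3T/n_{j^*}\le(12k/\gamma^2)S_{j^*}$. Since $f$ is increasing and $f(S)/S$ is nonincreasing, it follows that $f(S)\le(12k/\gamma^2)\lambda_{j^*}$. Thus
$$Bf(S)\le\frac{144kT}{\gamma^2}=576\,k(k+1)^4\,T.$$
Combining this with (14) proves the theorem. ∎

## C Proofs for Section 4 (Randomized Queries)

### C.1 Proof of Proposition 4.1

Take $G=L=1$ and $f(S)=2\sqrt S$, whose depth $k$ lies between $1$ and $\log_2T$. Run Algorithm 1 with one change. On round $t$, draw $J_t$ uniformly from $\{1,\dots,k\}$, query only $q_{J_t}$, and use the zero vector for every other $g_j$.

Suppose $M\le\sqrt T$, and fix $\tau$ as in Appendix B.1. Let $\hat\Delta_t$ be the quantity $\Delta_t$ computed from the vectors actually used. We keep the notation $\Delta_t$ for the value it would have with all $k$ true subgradients.

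The proof of (7) uses no property of the $g_j$ other than $\|g_j\|\le1+\|q_j\|$. So (7) holds for $\hat\Delta_t$ on every run. Given the past and $\ell_t$, the quantity $\Delta_t$ is linear in $(g_1,\dots,g_k)$, so $\hat\Delta_t$ has conditional expectation $\Delta_t/k$. By (5) and $r_t\ge0$,
$$\mathbb E\,R_T(\mathbf u)\le\mathbb E\sum_t(\Delta_t+r_t)\le k\,\mathbb E\sum_t(\hat\Delta_t+r_t)\le O\big(kB[\sqrt S+\log(T/\epsilon)]\big).$$
The case $M>\sqrt T$ follows as at the end of Appendix B.1. ∎

### C.2 Proof of Proposition 4.2

Use the cone of Appendix B.2. Before the game, draw $j^*$ and all the letters uniformly and independently. The loss (12) is then determined by the queries announced on round $t$, so the environment can play it. By Lemma B.3, it satisfies (1).

Consider a reference run with the same letters and the same randomness for the learner, in which the answers are given by (11). In that run, $\alpha_\nu$ is independent of $(w_t,q_\nu)$. By a union bound, (10) holds for all $\nu$ with probability at least $1-2kTX/(\delta Q)\ge\frac12$.

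The reference run does not depend on $j^*$. So with probability at least $1/(2k+2)$, condition (10) holds throughout and $j^*$ is a least-queried window. On this event, Lemma B.2 and induction over the rounds show that the actual run equals the reference run. The rest of the proof of Theorem 2.4 then applies unchanged. ∎
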